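# AGGREGATION OF INTEGER PROGRAMMING PROBLEMS WITH LARGE RIGHT HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan showed that $m$ linear diophantine equations $Ax=b$ with nonnegative data can be replaced, in polynomial time, by one equation with the same nonnegative solutions. Any such equation must, in the worst case, have a right hand side of order at least $\|b\|^m$. We show that this growth disappears when the solutions are recovered through a linear substitution $x=My$. For every fixed $k$ and all $m\ge k$, a polynomial-time algorithm replaces $k$ of the $m$ factors $\|b\|$ by one $k\times k$ subdeterminant and a polynomial in the input length, and still reproduces the entire solution set. For fixed $m$ and coefficients of any sign, the right hand side is at most the largest $m\times m$ subdeterminant $\Delta$ times a polynomial in the input length. If only the vertices of the integer hull must be reproduced, it is $O(\Delta^{1+\epsilon})$ for fixed $m$ and $\epsilon>0$, whatever $b$ and the number of variables may be. We prove unconditionally that the exponent 1 of $\Delta$ cannot be lowered by any aggregation with polynomially many variables.

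**Keywords:** integer programming, aggregation, diophantine equations, knapsack problem, subdeterminants.

## Section 1. Introduction

We consider the set

$$S(A,b)=\{x\in\mathbb Z_+^n: Ax=b\},\tag{1.1}$$

where $A$ is an $m\times n$ integer matrix of rank $m$ and $b$ is an integer vector. We wish to describe it by a single knapsack equation

$$a\cdot y=t,\qquad y\in\mathbb Z_+^N .\tag{1.2}$$

Dynamic programming solves (1.2) in $O(Nt)$ operations, so the size of $t$ is our main concern.

For nonnegative $A$ and $b$, Kannan [80, Theorems 2.1 and 2.2] finds in polynomial time a combination of the given equations whose solution set is (1.1). Its right hand side exceeds $(3nm\|A\|\|b\|)^{m+1}$. Smaller multipliers were studied by Glover and Woolsey [72], Glover and Babayev [95] and Babaev and Mardanov [95], and one can reach $t\le m(\|b\|+1)^m$ (Lemma 2.3). Veselov [08] obtains $t=\prod_i(b_i+1)-1$ by preserving only the vertices of the integer hull and admitting extra solutions. Jansen, Ohnesorge, Pirotton and Tutas [25] absorb upper bounds on the variables into the equation.

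These methods keep the original variables, and this limits them. Veselov [08] shows that a vertex $y$ of the integer hull of (1.2), with $a\ge0$, satisfies $\prod_j(y_j+1)\le t+1$. Thus the system $x_i+x_i'=\beta$, $i=1,\dots,m$, requires

$$t\ge(\beta+1)^m-1.\tag{1.3}$$

Auxiliary variables do not help, since a vertex of a projection lifts to a vertex. We get below (1.3) by allowing a substitution.

**Definition 1.1.** An *aggregation* of $(A,b)$ consists of an equation (1.2), with $a\in\mathbb Z_+^N$ and $t$ a positive integer, and an $n\times N$ integer matrix $M$, such that the *image*

$$\{My:\ y\in\mathbb Z_+^N,\ a\cdot y=t\}$$

is contained in $S(A,b)$. It is *exact* if the image equals $S(A,b)$. It is a *hull aggregation* if the image contains every vertex of $\operatorname{conv}S(A,b)$.

The classical schemes have $M=I$. Let $\Delta$ be the largest absolute value of an $m\times m$ subdeterminant of $A$, and let $L$ be the length of the input. We prove the following.

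(i) For nonnegative data without zero columns and any $1\le k\le m$, an exact aggregation with $t\le\Delta_k(\|b\|+1)^{m-k}L^{O(k)}$ can be found in time $L^{O(k)}$. Here $\Delta_k$ is the value of $\Delta$ for the first $k$ rows (Theorem 2.1).

(ii) For data of any sign, an exact aggregation with $t\le\Delta L^{O(m)}$ can be found in time $L^{O(m)}$ (Theorem 3.1).

(iii) For fixed $m$ and $\epsilon>0$, a hull aggregation with $t=O(\Delta^{1+\epsilon})$ can be found in polynomial time (Theorem 3.4).

(iv) The exponent of $\Delta$ in (ii) and (iii) is optimal among aggregations with polynomially many variables (Section 4). When $m$ varies, the length of the equation cannot be bounded by a polynomial in the length of $A$ alone (Section 5).

The gain is greatest when $b$ is large. For the system in (1.3) and fixed $m$, it takes $t$ from $\beta^m$ to a power of $\log\beta$. In exchange, the equation has more variables, $y\mapsto My$ need not be one-to-one, and the time is polynomial only for fixed $k$ or $m$. For fixed $k$, statement (i) is polynomial for all $m$.

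The usual way to remove the dependence on $b$ is to translate the variables by a proximity theorem (Eisenbrand and Weismantel [19]; see also Jansen, Kahler and Wambsganz [25]). For fixed $m$ and nonnegative $A$, this leaves $\|b\|=O(\|A\|^{m+1})$, and aggregating then gives $t=O(\|A\|^{m(m+1)})$. It preserves the optimum of one objective function. Statement (iii) gives $t=O(\|A\|^{m+\epsilon})$ and serves all objective functions at once. The dynamic programs of Jansen and Rohwedder [23] and of Dadush, Dürr, Hamm, Schmidt and Węgrzycki [26] also depend only logarithmically on $b$, but they work in many stages and do not produce a single equation. We claim no improvement on their running times.

We use the following notation.

- $\|A\|$ is the largest absolute value of an entry of $A$.
- $A^i$ is the $i$th row and $A_j$ the $j$th column of $A$.
- A *basis* is a set $B=\{B_1<\dots<B_m\}$ of column indices with $\det A_B\ne0$.
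- Logarithms are to the base 2.
- Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

Standard facts about polyhedra are taken from Schrijver [86].

## Section 2. Aggregation of Problems with Nonnegative Coefficients

**Theorem 2.1.** Let $A$ be a nonnegative integer $m\times n$ matrix of rank $m$ with no zero column, let $b\in\mathbb Z_+^m$ be nonzero, and let $1\le k\le m$. Let $\Delta_k$ be the largest absolute value of a $k\times k$ subdeterminant in the first $k$ rows, and put $\ell=\lceil\log(\Delta_k+\|b\|+1)\rceil$. In time $L^{O(k)}$ we can find an exact aggregation of $(A,b)$ with $a>0$,

$$N\le(n\ell)^{O(k)}\qquad\text{and}\qquad t\le\Delta_k\,(\|b\|+1)^{m-k}\,(n\ell)^{O(k)} .$$

In particular, $k=m$ gives $t\le\Delta\,(n\ell)^{O(m)}$.

We first describe the idea for $k=m$. Given a basis, a solution is determined by its nonbasic variables. Integrality of the basic variables is a condition in a group of order at most $\Delta$, as in Gomory [69]. The expensive condition is their nonnegativity, since they may be as large as $\|b\|$.

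However, every solution has a basis in which no nonbasic variable contributes much more to a basic variable than the value of that basic variable. In this basis, nonnegativity can be certified from a few leading bits. The knapsack equation will choose the basis and the positions of these bits. Grouping solutions by the binary orders of magnitude of their coordinates goes back to Hayes and Larman [83].

We need three lemmas, all of a known kind. The first adapts the multipliers of Kannan [80].

**Lemma 2.2.** Let $C$ be a $p\times N$ integer matrix with $\|C^i\|\le\rho_i\in\mathbb Z_+$, let $H$ be a positive integer, and put $t=2H\prod_{i=1}^p(H\rho_i+1)$. In polynomial time we can find a positive integer vector $a$, with $\|a\|\le2t$, such that for $y\in\mathbb Z_+^N$,

$$a\cdot y=t\iff \sum_jy_j=H\ \text{ and }\ Cy=0 .$$

*Proof.* Put $\mu_1=1$, $\mu_{i+1}=\mu_i(H\rho_i+1)$, $\Lambda=\mu_{p+1}$ and $c=\sum_{i\le p}\mu_iC^i$. Since $H\sum_{i\le p}\mu_i\rho_i=\Lambda-1$, we have $\|c\|<\Lambda/H$. Let $a_j=2\Lambda+c_j$, so that $0<a_j<3\Lambda$. The implication from right to left is immediate.

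Suppose $a\cdot y=t=2\Lambda H$, and let $\sigma=\sum_j y_j$. If $\sigma\ne H$, then

$$2\Lambda|\sigma-H|=|c\cdot y|<\Lambda\sigma/H\le2\Lambda|\sigma-H|,$$

which is absurd. So $\sigma=H$ and $\sum_i\mu_i(C^i\cdot y)=0$. If $i$ were the first index with $C^i\cdot y\ne0$, then $H\rho_i+1$ would divide $C^i\cdot y$. But $|C^i\cdot y|\le H\rho_i$. □

Multipliers of the next type are classical; see Glover and Babayev [95].

**Lemma 2.3.** Let $\lambda\ge2$ and $p\ge1$ be integers, and let $u_i=(\lambda^p-\lambda^{i-1})/(\lambda-1)$ for $1\le i\le p$. If $z\in\mathbb Z^p$, all $z_i>-\lambda$, and $u\cdot z=0$, then $z=0$.

*Proof.* Put $\sigma=\sum z_i$ and $w_i=z_i+\lambda-1\ge0$. Then

$$\sum_i\lambda^{i-1}w_i=\lambda^p(\sigma+1)-1,\qquad \sum_iw_i=p(\lambda-1)+\sigma .$$

The first equation gives $\sigma\ge0$. Perform base $\lambda$ carries on $w$ until $w_1,\dots,w_{p-1}<\lambda$. Each carry lowers $\sum w_i$, and the result is $(\lambda-1,\dots,\lambda-1,\lambda-1+\lambda\sigma)$. Hence $\lambda\sigma\le\sigma$. So $\sigma=0$, no carry occurred, and $z=0$. □

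The third lemma makes the rows of $A$ short. A basis of maximum determinant is used for a similar purpose by Cherniavskii, Gribanov, Malyshev and Pardalos [24].

**Lemma 2.4.** For an integer $m\times n$ matrix $A$ of rank $m$, we can find in time $L^{O(m)}$ a unimodular $U$ such that the numbers $r_i=\|(UA)^i\|$ satisfy $\prod_ir_i\le m^{2m}\Delta$.

*Proof.* Find by enumeration a basis $B$ with $|\det A_B|=\Delta$. By Cramer's rule, $\|A_B^{-1}A\|\le1$. Choose $U$ so that the rows of $UA_B$ are a Korkine–Zolotarev reduced basis of the row lattice of $A_B$. This takes $m^{O(m)}$ times a polynomial number of steps (Kannan [87]). The product of the Euclidean lengths of such a basis is at most $m^m$ times the determinant of the lattice (Lagarias, Lenstra and Schnorr [90]). As $UA=(UA_B)(A_B^{-1}A)$, each $r_i$ is at most $\sqrt m$ times the length of the $i$th of these rows. □

Replacing $(A,b)$ by $(UA,Ub)$ changes neither $S(A,b)$ nor the absolute values of the $m\times m$ subdeterminants.

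Call a basis $B$ *dominant* for $x\in\mathbb Z_+^n$ if it maximizes $|\det A_B|\prod_{j\in B}(x_j+1)$. Write $W=A_B^{-1}A$. Exchanging $B_i$ for $j\notin B$ multiplies $|\det A_B|$ by $|W_{ij}|$. So a dominant basis satisfies

$$|W_{ij}|\,(x_j+1)\le x_{B_i}+1\qquad(1\le i\le m,\ j\notin B).\tag{2.1}$$

The next proposition is the main step. It places no sign condition on $A$ or $b$.

**Proposition 2.5.** Let $A$ be an integer $m\times n$ matrix of rank $m$, and let $b\in\mathbb Z^m$, $v\in\mathbb Z_+^n$ and $f\in\mathbb Z_+$. Let $\ell\ge2$ be an integer with $2^\ell\ge\Delta$, and put $S'=\{x\in S(A,b):v\cdot x=f\}$. In time $(\ell L)^{O(m)}$ we can find $(a,t,M)$ with $a>0$,

$$N\le(n\ell)^{O(m)}\qquad\text{and}\qquad t\le(f+1)\,\Delta\,(n\ell)^{O(m)},$$

whose image is contained in $S'$. The image includes every $x\in S'$ that has a dominant basis $B$ with $x_j<2^\ell$ for all $j\notin B$.

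*Proof.* By Lemma 2.4 we may assume that the numbers $r_i=\|A^i\|\ge1$ have product at most $m^{2m}\Delta$. Put $h=n\ell$ and $H=h+1$.

A *chart* is a pair $(B,q)$, where $B$ is a basis and each of $q_1,\dots,q_m$ is a power of two between $1$ and $2^{2\ell}$. Number the charts $\tau=1,\dots,T$. We have $T\le(n(2\ell+1))^m\le(3h)^m$.

To each chart we attach *items* $(g,\gamma)\in\mathbb Z^n\times\mathbb Z^m$ of two kinds. Let $W=A_B^{-1}A$, and let $[\cdot]$ denote rounding toward zero.

*Steps.* The pair $(0,0)$ is a step. For $j\notin B$ and $0\le s<\ell$, define

$$g_j=2^s,\qquad g_{B_i}=-[2^sW_{ij}],\qquad\gamma_i=\lfloor g_{B_i}/q_i\rfloor ,$$

with the other coordinates of $g$ zero. This pair is a step provided that $\|\gamma\|\le2h$ and $|v\cdot g|\le f$. Every step satisfies

$$Ag=A_B\theta\quad\text{for some }\theta\text{ with }\|\theta\|<1 .\tag{2.2}$$

*Anchors.* These are all integer pairs $(g,\gamma)$ such that $g$ vanishes outside $B$,

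$$\|g_B-A_B^{-1}b\|\le h,\qquad\|\gamma\|\le2h^2,\qquad|v\cdot g-f|\le hf,\tag{2.3}$$

and $g_{B_i}\ge q_i\gamma_i$ for every $i$.

Thus every item, of either kind, satisfies

$$g_j\ge0\quad(j\notin B),\qquad g_{B_i}\ge q_i\gamma_i\quad(1\le i\le m).\tag{2.4}$$

Introduce one variable for each item of each chart. Its column in $M$ is $g$. Its column in an auxiliary matrix $C$ is

$$\begin{array}{llllll}
(Ag,&v\cdot g,&\gamma,&1,&\tau,&\tau^2)\quad\text{for a step},\\
(Ag-b,&v\cdot g-f,&\gamma,&-h,&-h\tau,&-h\tau^2)\quad\text{for an anchor}.
\end{array}$$

The last three rows will force all chosen items into one chart. This is the convexity device of Behrend [46], whose sets Abboud, Bringmann, Hermelin and Shabtay [22] use to merge subset sum instances.

By (2.2) and (2.3), the entries of the first $m$ rows of $C$ are bounded in absolute value by $mhr_1,\dots,mhr_m$. The bounds for the other rows are $hf$, then $2h^2$ ($m$ times), then $h$, $hT$ and $hT^2$. Apply Lemma 2.2 to $C$ and $H$. Since $m\le h$ and $h\ge2$, we get

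$$t\le(f+1)\,h^{O(m)}\prod_i r_i\le(f+1)\,\Delta\,h^{O(m)} .$$

Moreover

$$N\le T\big(h+1+(2h+1)^m(4h^2+1)^m\big)=h^{O(m)},$$

and the items can be listed within the stated time.

The solutions of $a\cdot y=t$ are now exactly the multisets of $h+1$ items whose columns in $C$ sum to zero. Two claims finish the proof.

**Claim 2.6.** The image is contained in $S'$.

*Proof.* Take such a multiset, and suppose it has $\alpha$ anchors. The third row from the end gives $(h+1-\alpha)-h\alpha=0$, so $\alpha=1$. Let $\tau_0$ be the chart of the anchor and $\tau_1,\dots,\tau_h$ those of the steps. The last two rows give $\sum_{\nu\ge1}\tau_\nu=h\tau_0$ and $\sum_{\nu\ge1}\tau_\nu^2=h\tau_0^2$. Hence $\sum_\nu(\tau_\nu-\tau_0)^2=0$, and all the items belong to one chart $(B,q)$.

Let $x=My$, the sum of their vectors $g$. The remaining rows say that $Ax=b$, that $v\cdot x=f$, and that the vectors $\gamma$ sum to zero. Summing (2.4) over the items gives $x\ge0$. □

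**Claim 2.7.** Let $x\in S'$ have a dominant basis $B$ with $x_j<2^\ell$ for $j\notin B$. Then $x$ is in the image.

*Proof.* Let $q_i$ be the largest power of two, not exceeding $2^{2\ell}$, such that

$$h(q_i-1)\le x_{B_i}.\tag{2.5}$$

We work in the chart $(B,q)$. Expand each nonbasic $x_j$ in binary. For each term $2^s$ that occurs, form the pair $(g,\gamma)$ belonging to $(j,s)$.

We check that this pair is a step. Since $2^s<x_j+1$, inequality (2.1) gives $|2^sW_{ij}|<x_{B_i}+1$. Thus $|g_{B_i}|\le x_{B_i}$. So $|g|\le x$ coordinatewise, and $|v\cdot g|\le v\cdot x=f$.

If $q_i<2^{2\ell}$, the maximality of $q_i$ gives $|g_{B_i}|\le x_{B_i}<2hq_i$. If $q_i=2^{2\ell}$, then $|W_{ij}|\le\Delta$ gives $|g_{B_i}|\le2^\ell\Delta\le q_i$. In both cases $|\gamma_i|\le2h$.

There are at most $n\ell=h$ binary terms. Pad with zero steps to obtain steps $(g^\nu,\gamma^\nu)$, $\nu=1,\dots,h$, and put

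$$g^0=x-\sum_{\nu=1}^h g^\nu,\qquad\gamma^0=-\sum_{\nu=1}^h\gamma^\nu .$$

We check that $(g^0,\gamma^0)$ is an anchor. The vector $g^0$ vanishes outside $B$. By (2.2),

$$A_Bg^0_B=b-A_B\sum_{\nu=1}^h\theta^\nu,$$

which gives the first condition in (2.3). The other two follow by summing the bounds for the steps. Finally, each $g^\nu_{B_i}-q_i\gamma^\nu_i$ with $\nu\ge1$ lies between $0$ and $q_i-1$. So (2.5) gives

$$g^0_{B_i}-q_i\gamma_i^0=x_{B_i}-\sum_{\nu=1}^h\big(g^\nu_{B_i}-q_i\gamma_i^\nu\big)\ge x_{B_i}-h(q_i-1)\ge0 .$$

The columns in $C$ of these $h+1$ items sum to zero, and their vectors $g$ sum to $x$. □

This proves the proposition. □

*Proof of Theorem 2.1.* Put $p=m-k$ and $\lambda=\|b\|+1$. If $p=0$, let $v=0$ and $f=0$. Otherwise, with $u$ as in Lemma 2.3, let

$$v=\sum_{i=1}^pu_iA^{k+i},\qquad f=\sum_{i=1}^pu_ib_{k+i}.$$

For $x\in\mathbb Z_+^n$, each $A^{k+i}\cdot x-b_{k+i}$ exceeds $-\lambda$. So, by Lemma 2.3, $v\cdot x=f$ is equivalent to the last $p$ equations. Also $f+1\le p\lambda^p+1\le n\lambda^p$.

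Apply Proposition 2.5 to the first $k$ rows together with $v$ and $f$. Then $S'=S(A,b)$. As $A$ is nonnegative and has no zero column, every solution has $\|x\|\le\|b\|<2^\ell$. Hence the image is all of $S(A,b)$. □

Some dependence on $b$ is unavoidable in an exact aggregation. If $a>0$, then (1.2) has at most $(N+1)^t$ solutions. Thus the equation $x_1+x_2=\beta$ already requires $t\log(N+1)\ge\log(\beta+1)$.

## Section 3. Aggregation of General Integer Programming Problems

In this section $A$ and $b$ may have entries of either sign, and $S(A,b)$ may be infinite. Here Kannan [80, Theorem 3.2] preserves feasibility but not the solution set. Poirion, Vu and Liberti [16] show that a feasible system cannot be replaced by one linear combination of its equations, with the same solutions, if the cone of its columns contains a line and $m\ge 2$. With a substitution, one equation suffices.

**Theorem 3.1.** For any integer $A$ of rank $m$ and any integer $b$, an exact aggregation with $N\le L^{O(m)}$ and $t\le\Delta L^{O(m)}$ can be found in time $L^{O(m)}$. Its coefficients are positive if $Ax=0$, $x\ge0$ has only the zero solution.

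*Proof.* For each basis $B$ and each $j\notin B$, form the integer vector $g$ with

$$g_j=|\det A_B|,\qquad g_B=-|\det A_B|\,A_B^{-1}A_j,$$

and zeros elsewhere. Let $G$ be the set of those that are nonnegative. The support of an extreme ray of $\{x\ge0:Ax=0\}$ is a minimal dependent set of columns, so $G$ generates this cone. Also $|G|\le n^{m+1}$, and $\|g\|\le\Delta$ on $G$.

Let $V=\max_B\|A_B^{-1}b\|$. By Carathéodory's theorem, any $x\in S(A,b)$ can be written as $x^*+\sum_{\nu=1}^p\mu_\nu g^\nu$, where $p\le n$, $\mu_\nu\ge0$, $g^\nu\in G$, and $x^*$ is a convex combination of basic feasible solutions. Then

$$x'=x-\sum_\nu\lfloor\mu_\nu\rfloor g^\nu$$

lies in $S(A,b)$ and satisfies $\|x'\|\le V+n\Delta$.

Apply Proposition 2.5 with $v=0$, $f=0$ and $\ell=\lceil\log(V+n\Delta+2)\rceil\le L^{O(1)}$. The image contains every such $x'$. For each $g\in G$, add a variable with coefficient $0$ in $a$ and column $g$ in $M$. The image becomes $S(A,b)$. □

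For optimization, only the vertices of the integer hull matter, and the dependence on $b$ can be removed altogether. The next lemma is a weak form of the product estimates of Aliev, Averkov, Jones and Oertel [26, Theorem 3]. Its first step is the argument of Gomory [69] and Veselov [08]. We include a proof of the form we need.

**Lemma 3.2.** Let $x$ be a vertex of $\operatorname{conv}S(A,b)$, and let $B$ be dominant for $x$. Then

$$\Pi:=\prod_{j\notin B}(x_j+1)\le16^m\Delta^2 .$$

*Proof.* The points $Az$, for integer $z$ with $0\le z\le x$, are distinct. Indeed, if $Az=Az'$ with $z\ne z'$, then $x$ is the midpoint of the solutions $x\pm(z-z')$.

Let $J$ be the union of $B$ and the support of $x$, and write $|J|=m+s$. The zonotope $Z=\sum_{j\in J}[0,x_j+1]A_j$ contains every set $Az+A_B[0,1)^m$. These sets have volume $|\det A_B|$. They are distinct integer translates of one parallelepiped, so they cover no point more than $|\det A_B|$ times. Therefore $\prod_j(x_j+1)\le\operatorname{vol}Z$.

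The volume of a zonotope is the sum of the volumes of the parallelepipeds spanned by $m$ of its generators (Shephard [74]). By dominance,

$$\operatorname{vol}Z=\sum_{B'\subseteq J}|\det A_{B'}|\prod_{j\in B'}(x_j+1)\le\binom{m+s}{m}\Delta\prod_{j\in B}(x_j+1).$$

So $\Pi\le\binom{m+s}{m}\Delta$. The binomial theorem gives $\binom{m+s}{m}2^{-s/2}4^{-m}\le1$, because $2^{-1/2}+\frac14<1$. As $2^s\le\Pi$, we obtain $\Pi\le4^m\Pi^{1/2}\Delta$. □

For the rest of this section, put $P=16^m\Delta^2$ and $\ell=\lceil\log P\rceil$.

**Theorem 3.3.** In time $L^{O(m)}$ we can find a hull aggregation with $a>0$, $N\le(n\ell)^{O(m)}$ and $t\le\Delta(n\ell)^{O(m)}$.

*Proof.* Apply Proposition 2.5 with $v=0$ and $f=0$. By Lemma 3.2, every vertex meets its hypothesis. □

We can also remove the dependence of $t$ on $n$.

**Theorem 3.4.** Fix $m$ and a rational $\epsilon>0$. In polynomial time we can find a hull aggregation with $a>0$ and

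$$t=O(\Delta^{1+\epsilon}).$$

The implied constant depends only on $m$ and $\epsilon$, and $N$ is bounded by a polynomial in $n$ and $\log\Delta$.

*Proof.* Let $\kappa$ be a constant such that Theorem 3.3 gives $t\le\Delta(n\ell)^{\kappa m}$. If $n^{\kappa m}\le\Delta^{\epsilon/2}$, that theorem suffices, since $\ell^{\kappa m}=O(\Delta^{\epsilon/2})$. Otherwise $\Delta$ is bounded by a polynomial in $n$, and we use a different list of items.

Assume again that the numbers $r_i=\|A^i\|$ satisfy Lemma 2.4. Put

$$d=\lceil3(2m+3)/\epsilon\rceil,\qquad h=\ell\,\lceil P^{1/d}\rceil,\qquad H=h+1 .$$

The steps are now the zero vector and the $n$ unit vectors. An anchor is a vector $g\in\mathbb Z_+^n$ such that

(a) $|A^i\cdot g-b_i|\le hr_i$ for all $i$, and

(b) for some basis $B$, at most $d$ coordinates of $g$ outside $B$ are nonzero, and each is less than $P$.

An anchor is determined by $B$, its coordinates outside $B$, and $Ag-b$. So all anchors can be listed by solving at most $n^m(nP+1)^d\prod_i(2hr_i+1)$ linear systems. This number is polynomial in $n$.

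Give each item the column $g$ in $M$. Give it the column $(Ag,1)$ in $C$ if it is a step, and $(Ag-b,-h)$ if it is an anchor. Apply Lemma 2.2. Since $h=O(\Delta^{3/d})$,

$$t=2H(Hh+1)\prod_i(Hhr_i+1)=O(h^{2m+3}\Delta)=O(\Delta^{1+\epsilon}).$$

As in Claim 2.6, each solution uses exactly one anchor. Thus its image satisfies $Ax=b$, and it is nonnegative because all items are.

Conversely, let $x$ be a vertex with dominant basis $B$. Let $g$ agree with $x$ on $B$ and on the $d$ largest other coordinates (all of them if there are fewer), and vanish elsewhere. By Lemma 3.2, $g$ satisfies (b). By the same lemma, $x-g$ has at most $\ell$ nonzero coordinates, each at most $P^{1/d}$. So $x-g$ is a sum of $h$ steps, and (a) follows. Hence $x$ is in the image. □

The integer hull is a polyhedron in the nonnegative orthant. If it is nonempty, it has a vertex, and every finite maximum is attained at one. This gives the following.

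**Corollary 3.5.** The equation of Theorem 3.3 or 3.4 is solvable if and only if $S(A,b)$ is nonempty. In that case, for every $c$ such that $c\cdot x$ is bounded above on $S(A,b)$,

$$\max\{c\cdot x:x\in S(A,b)\}=\max\{(cM)\cdot y:\ a\cdot y=t,\ y\in\mathbb Z_+^N\}.$$

## Section 4. A Lower Bound on the Right Hand Side

The bounds in this section and the next apply to all hull aggregations, and hence to all exact ones, however they are computed. In both sections $S(A,b)$ is finite and nonempty. A variable with $a_j=0$ must then have $M_j=0$ and can be deleted. So we assume $a>0$.

**Theorem 4.1.** Fix positive integers $m$ and $e$. For every $q\ge2$ there is a system of rank $m$, with $m$ equations, $2meq$ variables and positive integer data of size $O(q^e)$, such that every hull aggregation has

$$Nt=\Omega(q^{me}).$$

In particular, $Nt=\Omega(\Delta)$.

We construct a large solution set that contains no parallelogram. Sets of this kind give lower bounds for monotone arithmetic circuits (see Gashkov and Sergeev [12]), and our counting argument follows that method.

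*Proof.* Put $r=me$. Take variables $x_{ic}$ for $1\le i\le2r$ and $0\le c<q$. We call the variables with a given $i$ a block. Consider

$$\sum_cx_{ic}=1\qquad(1\le i\le2r),\tag{4.1}$$

$$\sum_{i,c}i^\nu c\,x_{ic}=d_\nu\qquad(0\le\nu<r).\tag{4.2}$$

A solution of (4.1) selects one value $c_i$ in each block. There are $q^{2r}$ selections, and each left hand side of (4.2) takes $O(q)$ values on them. So we can choose $d_\nu=O(q)$ such that the solution set $S$ has $\Omega(q^r)$ elements.

Split (4.2) into $m$ groups of $e$ equations. Equations (4.1) imply that the variables sum to $H=2r$. Given this sum, any equation $w\cdot x=\delta$ is equivalent to $\sum_j(Hw_j-\delta)x_j=0$. Thus Lemma 2.2 turns (4.1), together with one group, into one equation with positive data of size $O(q^e)$.

The $m$ equations so obtained have solution set $S$. Modulo vectors that are constant on each block, the coefficient of $x_{ic}$ in the $\mu$th equation is $c\,p_\mu(i)$. The $p_\mu$ are nonzero polynomials of degree less than $r$ involving disjoint sets of powers. Hence the rank is $m$. Also $\Delta=O(q^{me})$.

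**Claim 4.2.** If $X,Y\subseteq\mathbb Z^n$ are nonempty and $X+Y\subseteq S$, then $|X|=1$ or $|Y|=1$.

*Proof.* Two elements of $S$ that agree on $r$ blocks are equal, since (4.2) is a Vandermonde system in the other $r$ values $c_i$.

Suppose $u\ne u'$ lie in $X$ and $w\ne w'$ lie in $Y$. Put

$$x^1=u+w,\quad x^2=u'+w,\quad x^3=u+w',\quad x^4=u'+w' .$$

Then $x^1+x^4=x^2+x^3$. On each block these four vectors are unit vectors, so $x^1$ agrees there with $x^2$ or with $x^3$. It therefore agrees with one of them on at least $r$ blocks, and equals it. This is a contradiction. □

All elements of $S$ are 0–1 vectors, hence vertices. So any hull aggregation $(a,t,M)$ is exact. We show that $|S|\le Nt$, and may assume $|S|\ge2$. Put

$$X(s)=\{My:y\in\mathbb Z_+^N,\ a\cdot y=s\}.$$

Then $X(0)=\{0\}$, $X(t)=S$, and $X(s)+X(t-s)\subseteq S$.

Given $x\in S$, choose $y$ with $a\cdot y=t$ and $My=x$. Build $y$ from zero by adding one unit vector at a time. The weight rises from $0$ to $t$. Consider the first addition, say from weight $s$ to weight $s+a_j$, for which $|X(s+a_j)|\ge2$. Then $|X(s)|=1$, and $|X(t-s-a_j)|=1$ by Claim 4.2. Since

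$$x\in X(s)+M_j+X(t-s-a_j),$$

the pair $(s,j)$ determines $x$. There are at most $Nt$ such pairs. □

**Corollary 4.3.** Fix $m\ge1$, $0<\epsilon<1$ and $\kappa>0$. It is false that every nonnegative system of $m$ equations and rank $m$ has a hull aggregation with $N=O(L^\kappa)$ and $t=O(\Delta^{1-\epsilon}L^\kappa)$.

*Proof.* Choose $e$ with $me\epsilon>2\kappa$. The systems of Theorem 4.1 have $L=O(q\log q)$. The two bounds would give $Nt=o(q^{me})$. □

## Section 5. A Lower Bound on the Number of Variables

The equation of Theorem 3.3 has a length bounded independently of $b$, but the bound is exponential in $m$. We show that this cannot be avoided. Let $\pi(R)$ be the number of primes not exceeding $R$.

**Theorem 5.1.** Let $m,q\ge2$ and $R=q^{m-1}$. There is a nonnegative system of rank $m$, with $m$ equations, $n=(m-1)q+1$ variables and $\|A\|\le R$, such that every hull aggregation satisfies

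$$N\log(Rt+1)\ge\pi(R).$$

*Proof.* Let $D$ be the product of the primes up to $R$. In the variables $w$ and $z_{ic}$, for $1\le i<m$ and $0\le c<q$, consider

$$\sum_cz_{ic}-w=0\quad(1\le i<m),\qquad w+\sum_{i,c}c\,q^{i-1}z_{ic}=D .$$

The columns of $w$ and of the $z_{i0}$ show that the rank is $m$. Adding the last equation to each of the others gives nonnegative coefficients of size at most $R$, with no zero column.

For a prime $p\le R$, write $p-1=\sum_ic_iq^{i-1}$ in base $q$. Set $w$ and all $z_{i,c_i}$ equal to $D/p$, and set the other variables to zero. This integer solution $x^p$ is the only real solution that vanishes on those other variables. So it is a vertex, and $x^p=My^p$ for some solution $y^p$ of (1.2).

The numbers $D/p$ have distinct subset sums, because $D/p$ is the only one of them not divisible by $p$. Hence the vectors $y^p$ have $2^{\pi(R)}$ distinct subset sums. All these sums lie in $\{0,\dots,Rt\}^N$, so $(Rt+1)^N\ge2^{\pi(R)}$. □

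By Chebyshev's estimate, $\pi(R)=\Omega(R/\log R)$. Taking $q=2$, we see that no polynomial in the length of $A$ bounds both $N$ and $\log t$. In these examples $b$ has exponentially many digits. We therefore leave open whether the bound $t\le\Delta L^{O(m)}$ can be reached in time polynomial in $L$ when $m$ is part of the input.
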